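# Joint Limit Theory for the Mann–Whitney Effect and Temporal Contrasts under Arbitrary Right Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Two survival curves can be compared through the Mann–Whitney effect together with a contrast between early and late follow-up. Langthaler, Ma and Beck proved joint asymptotic normality of an estimator of this pair, assuming a smooth median and a negligible contribution from the right tail. For continuous event times and arbitrary censoring laws, we replace these assumptions by explicit conditions that are necessary and sufficient. One of the conditions is caused only by the normalization of their estimator. A modified estimator avoids it, allows ties, and satisfies a limit theorem for all split points simultaneously. We also bound its risk for every distribution and all sample sizes, and prove a lower bound that matches up to a universal constant. In the exponential null model, the original estimator is root-$N$ normal exactly when less than 50% of the observations are censored. The modified estimator extends this range to 75%, and no estimator can locally maintain the root-$N$ rate from there on.

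## 1 Introduction

When survival curves cross, an early advantage and a late disadvantage can offset each other in a single summary. Langthaler, Ma and Beck (2026), henceforth LMB, therefore pair the Mann–Whitney effect $\theta$ with a median-split temporal contrast $O$. Their Theorem 1 states that a Kaplan–Meier estimator of $(\theta,O)$ is jointly asymptotically normal. It requires a positive continuous density at the median. It also assumes that the right tail contributes negligibly to the estimation error and that the truncated covariance matrices converge (their Assumption S1(v), (vi)). Which survival and censoring distributions satisfy these two assumptions is left open.

Estimation of $\theta$ from censored data goes back to Efron (1967); see also Wang, Yao and Lai (2009). Dobler and Pauly (2018) allow ties and truncate at a fixed horizon. Xu and Tan (2026) treat the untruncated effect when the censoring survival functions are bounded away from zero. The classical whole-line theory of the Kaplan–Meier process (Gill, 1983; Ying, 1989) imposes an integrability condition on each sample separately. Stute (1995), Akritas (2000) and Fernández and Rivera (2020) give sufficient conditions for one-sample integrals and V-statistics.

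A second line of work concerns uncensored data. There $O$ is the overlap index of Parkinson et al. (2018), studied jointly with $\theta$ by Beck, Langthaler and Bathke (2025). It is also a univariate depth-based rank statistic of the type analysed by Zuo and He (2006). Beare and Kaji (2026) show that the P–P process converges in $L^1$ exactly when the P–P curve is absolutely continuous. Integrating their result gives a limit theorem for all split points under that condition.

We prove three results for censored data.

1. For continuous event times, we characterize when the conclusion of LMB's theorem holds (Theorem 1).
2. For a modified estimator, we obtain the limit at all split points under weaker tail conditions, with no smoothness or continuity assumption (Theorem 2).
3. With no condition on the distributions or sample sizes, this estimator attains a local minimax lower bound up to a universal constant (Theorem 3). This includes the cases in which no root-$N$ limit exists.

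### Motivating Example

Suppose the two groups have the same continuous event-time distribution, so that $O=1/2$. Let follow-up end in both groups when the survival function equals $s\in(0,1/2)$. The early and late conditional estimators of LMB then converge to $1/4$ and $3/4-s/2$, so their estimator of $O$ converges to $1/2-s/2$. Incomplete follow-up alone thus produces an apparent early–late pattern. Theorem 1 shows that the same downward error can destroy the central limit theorem even when follow-up is unlimited.

## 2 Statistical Model

Let $T_i\sim F$, $C_i\sim K$ for $i\le n_1$, and $U_j\sim G$, $D_j\sim J$ for $j\le n_2$, be mutually independent and nonnegative. Event times are finite, while censoring times may be infinite. We observe $X_i=T_i\wedge C_i$ and $Y_j=U_j\wedge D_j$, with indicators $\Delta_i=1\{T_i\le C_i\}$ and $\Gamma_j=1\{U_j\le D_j\}$. In asymptotic statements $N=n_1+n_2$ runs through the integers and $n_1/N\to\lambda\in(0,1)$.

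Write $S_1=1-F$, $S_2=1-G$, $h^\pm(t)=\{h(t-)+h(t)\}/2$, and
$$
y_1(t)=P(X\ge t),\qquad y_2(t)=P(Y\ge t),\qquad y=y_1\wedge y_2,\qquad \pi(t)=S_1(t-)S_2(t-).
$$
Let $\tau_0=\sup\{t:y(t)>0\}$. The norm $\|\cdot\|$ is the supremum norm, and $x_\pm=\max(\pm x,0)$.

### 2.1 Nonparametric effects

To handle ties, order the pairs $z=(t,v)\in[0,\infty)\times[0,1]$ lexicographically. Extend càdlàg functions and measures by $h(z)=(1-v)h(t-)+vh(t)$ and $dF(z)=F(dt)\,dv$. Let $T^*$ and $U^*$ be $T$ and $U$ with independent uniform second coordinates. Then $G(U^*)$ is uniform on $[0,1]$.

**Definition 1.** For $p\in[0,1]$, let $A_p=\{z:G(z)<p\}$ and
$$
L(p)=L(F,G)(p)=P(T^*<U^*,\ U^*\in A_p)=\int_{A_p}F\,dG=\int(p-G)_+\,dF. \tag{1}
$$
Put $\theta=L(1)$ and, for $0<p<1$,
$$
O_p=\frac{\theta-L(p)}{1-p}-\frac{L(p)}p=\frac{p\theta-L(p)}{p(1-p)}.
$$
Finally, let $O=O_{1/2}=2\theta-4L(1/2)$ and $\psi=(\theta,O)^\top$.

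Thus $\theta=P(T<U)+\frac12P(T=U)$. Whenever $G$ takes the value $p$, $O_p$ is the quantile-split contrast of LMB. The quantity
$$
w_p=P\{G(T-)=G(T)=p\}\quad(0<p<1),\qquad w_0=w_1=0,
$$
is the mass that $F$ places in a gap of $G$ at level $p$. It vanishes if the $p$-quantile of $G$ is unique and $F$ is continuous there.

### 2.2 Estimation

Let $\xi=\max X_i$, $\eta=\max Y_j$ and $\hat\tau=\xi\wedge\eta$. Let $\hat F=1-\hat S_1$ and $\hat G=1-\hat S_2$ be the Kaplan–Meier estimators, held constant after $\xi$ and $\eta$. With $\hat m=\inf\{t:\hat G(t)\ge1/2\}$, the estimator $\hat\psi_N=(\hat\theta,\hat O)^\top$ of LMB is
$$
\hat\theta=\int_{[0,\xi]}\hat F^\pm d\hat G+\frac{1+\hat F(\xi)}2\hat S_2(\xi),\qquad \hat O=\hat\theta_>-\hat\theta_\le,
$$
$$
\hat\theta_\le=\frac{\int_{[0,\hat m]}\hat F(t-)\,d\hat G(t)}{\hat G(\hat m)},\qquad
\hat\theta_>=\frac{\int_{(\hat m,\eta]}\hat F(t-)\,d\hat G(t)}{\hat G(\eta)-\hat G(\hat m)}.
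$$

**Definition 2.** A *completion* is a data-dependent pair of proper distribution functions $(\check F,\check G)$ that agrees with $(\hat F,\hat G)$ on $[0,\hat\tau]$. We write $\check L,\check\theta,\check O_p,\check\psi_N$ for the corresponding plug-in estimators.

One completion keeps $\hat F$ and $\hat G$ on $[0,\xi]$ and puts both remaining masses at $\xi+1$. It gives $\check\theta=\hat\theta$ and replaces $\hat O$ by $2\hat\theta-4\check L(1/2)$. This is the localized functional from LMB's supplement, evaluated at the random horizon $\xi$.

### 2.3 Asymptotics

Define $d\mu_1=dF/(S_1y_1)$ and $d\mu_2=dG/(S_2y_2)$ on the sets where the denominators are positive. Put
$$
a(s)=\int_{(s,\infty)}S_1^\pm dG+\tfrac12S_1(s)\Delta G(s),\qquad
b(s)=\int_{(s,\infty)}S_2^\pm dF+\tfrac12S_2(s)\Delta F(s).
$$
We use four conditions.

- **(M)** $w_{1/2}=0$.
- **(V)** $\int_{\{y>0\}}a^2d\mu_1+\int_{\{y>0\}}b^2d\mu_2<\infty$.
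- **(T)** $\pi=o(\sqrt y)$. That is, for each $\varepsilon>0$ there is $\delta>0$ such that $y(t)\le\delta$ implies $\pi(t)\le\varepsilon\sqrt{y(t)}$.
- **(T′)** $S_2(t-)=o(\sqrt{y_2(t)})$, in the same sense.

To describe the limits, let
$$
a_p(s)=\int_{A_p}\big[vS_1(t)1\{s\le t\}+(1-v)S_1(t-)1\{s<t\}\big]\,G(dt)\,dv. \tag{2}
$$
Define $b_p$ by the same formula over the same set $A_p$, with $S_2$ in the integrand and $F(dt)$ as the measure. Then $a_1=a$ and $b_1=b$. For continuous distributions,
$$
a_p(s)=P(s<U<T,\ G(U)<p),\qquad b_p(s)=P(s<T<U,\ G(T)<p).
$$

**Theorem 1 (Characterization of joint asymptotic normality).** *Let $F$ and $G$ be continuous, let $K$ and $J$ be arbitrary, and suppose $G(\tau_0)>1/2$. Then $\sqrt N(\hat\psi_N-\psi)$ converges to a centered, possibly singular, bivariate normal law if and only if (M), (V), (T) and (T′) hold. In that case the covariance matrix is*
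$$
\Sigma=\frac1\lambda\int\mathbf a\mathbf a^\top d\mu_1+\frac1{1-\lambda}\int\mathbf b\mathbf b^\top d\mu_2,\qquad
\mathbf a=\binom{a}{2a-4a_{1/2}},\quad \mathbf b=\binom{b}{2b-4b_{1/2}}.
$$

*Proof.* See Section S1.1.

LMB's assumption on the median implies $G(\tau_0)>1/2$. For continuous event times, Theorem 1 therefore covers every case of their theorem.

For completed estimators, (T′) and continuity can be dropped. Let $W_1,W_2$ be independent centered Gaussian processes with independent increments and $\operatorname{Var}W_i(t)=\mu_i[0,t]$. Set
$$
\mathbb L(p)=\frac{\int a_p\,dW_1}{\sqrt\lambda}-\frac{\int b_p\,dW_2}{\sqrt{1-\lambda}},\qquad
\gamma_p=\frac{(1-p)\,W_2(G^{-1}(p))}{\sqrt{1-\lambda}}. \tag{3}
$$
The variable $\gamma_p$ is needed only when $w_p>0$. A version of $\mathbb L$ with bounded paths is constructed in Lemma S5.

**Theorem 2 (All split points).** *Let $F,G,K,J$ be arbitrary and assume (V) and (T). Every completion has the following properties.*

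*(a) Jointly for finitely many $p\in[0,1]$,*
$$
\sqrt N\{\check L(p)-L(p)\}\xrightarrow{d}\mathbb L(p)+w_p(\gamma_p)_-.
$$
*In particular, $\sqrt N(\check\psi_N-\psi)\xrightarrow{d}\mathcal N_2(0,\Sigma)$ if and only if (M) holds.*

*(b) For closed $\mathcal P\subset[0,1]$, the process $\sqrt N(\check L-L)$ converges in $\ell^\infty(\mathcal P)$ to a centered Gaussian process if and only if $w_p=0$ for all $p\in\mathcal P$. The limit is then $\mathbb L$.*

*(c) Whatever the values of $w_p$, we have $\sqrt N\|\check L-L\|\xrightarrow{d}\|\mathbb L\|$.*

*Conversely, if $F,G$ are continuous and $\sqrt N(\check\theta-\theta)$ has a centered normal limit for every completion, then (V) and (T) hold.*

*Proof.* See Section S1.2.

The extra term in (a) is analogous to the one found by Stigler (1973) for a mean trimmed at a gap.

### 2.4 Finite-sample risk

Let $\nu=n_1y_1\wedge n_2y_2$ and $t^*=\max\{t:\nu(t)\ge1\}$. Define
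$$
\beta_N=\sup_{t\ge0}\frac{\pi(t)}{1+\nu(t)},\qquad
r_N=\Big(\frac1{n_1}\int_{[0,t^*]}a^2d\mu_1+\frac1{n_2}\int_{[0,t^*]}b^2d\mu_2\Big)^{1/2}+\beta_N.
$$

**Theorem 3 (Optimal rate at every distribution).** *There are universal constants $c_0,c_1>0$ such that the following holds for all $P=(F,G,K,J)$ and all $n_1,n_2\ge1$.*

*(a) Every completion satisfies $E_P\|\check L-L\|\le c_1r_N$.*

*(b) There is $P'=(F',G',K,J)$ such that every estimator $\bar\theta$ satisfies*
$$
\max\big\{E_P|\bar\theta-\theta(F,G)|,\ E_{P'}|\bar\theta-\theta(F',G')|\big\}\ge c_0r_N.
$$

*Proof.* See Section S1.3.

Here $r_N$ is always computed at $P$. Part (b) is a lower bound in the two-point local minimax sense of Cai and Low (2015). It applies to $\psi$ and to $L$, since both contain $\theta$. When $n_1/N\to\lambda$, the definition of $r_N$ shows that $r_N=O(N^{-1/2})$ exactly when (V) holds and $\pi=O(\sqrt y)$. Apart from the difference between $o$ and $O$, the conditions of Theorem 2 are thus needed by any estimator that locally maintains the root-$N$ rate.

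### 2.5 Interpretation and Special Cases

Let $F,G,K,J$ be exponential with rates $f,g,k,j$. Then $a$ and $b$ are multiples of $e^{-(f+g)t}$, while $d\mu_1=fe^{(f+k)t}dt$ and $d\mu_2=ge^{(g+j)t}dt$. Put
$$
\kappa=\frac{f+g}{\max(f+k,\ g+j)}.
$$
Both (V) and (T) are equivalent to $\kappa>1/2$, and (T′) is equivalent to $j<g$. Integration gives
$$
r_N\asymp\begin{cases}N^{-1/2},&\kappa>1/2,\\ (\log N/N)^{1/2},&\kappa=1/2,\\ N^{-\kappa},&\kappa<1/2.\end{cases}
$$
If $f=g$ and $k=j$, the censored fraction is $k/(f+k)$. The conclusion of LMB's theorem then holds exactly when this fraction is below $1/2$. Completed estimators are root-$N$ normal when it is below $3/4$, and they have the optimal rate at every fraction.

### 2.6 Resampling and Joint Confidence Intervals

Theorem 2 justifies subsampling (Politis and Romano, 1994), including at gaps. Form $k_N$ disjoint blocks, each with $\lfloor n_i/k_N\rfloor$ observations from group $i$, where $k_N\to\infty$ and $N/k_N\to\infty$. Let $N'$ be the total size of a block and $\check L^{(l)}$ the estimator computed from block $l$.

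The blocks are independent, and $\sqrt{N'}\|\check L-L\|\to0$ in probability. By Chebyshev's inequality, the empirical law of $\sqrt{N'}\|\check L^{(l)}-\check L\|$ therefore converges weakly in probability to the law of $\|\mathbb L\|$. Let $\hat q$ be its $(1-\alpha)$-quantile, and suppose the limiting distribution function is continuous and strictly increasing at its own $(1-\alpha)$-quantile. Then
$$
\theta\in\Big[\check\theta\pm\frac{\hat q}{\sqrt N}\Big],\qquad
O_p\in\Big[\check O_p\pm\frac{(1+p)\hat q}{p(1-p)\sqrt N}\Big]\quad\text{for all }p\in(0,1)
$$
hold simultaneously with asymptotic probability at least $1-\alpha$. The split may thus be chosen after inspecting the data.

## 3 Discussion

The effects $\theta$ and $O_p$ are unresolved only for pairs in which both members outlive the observed range. Their tail condition therefore involves the product $S_1S_2$. Normalizing $\hat\theta_>$ by the observed Kaplan–Meier mass introduces an error governed by $S_2$ alone. This explains the extra condition (T′), and completing the distribution functions removes it.

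Several questions remain. The necessity of (V), (T) and (T′) for normal limits is proved only for continuous event times. Theorem 3 is optimal for the vector $\psi$ and the curve $L$, but a single $O_p$ may be easier to estimate. The bootstrap schemes of LMB are not analysed here.

---

# Supplementary Material

## S1 Proofs

Statements for group 1 apply equally to group 2. The letter $c$ denotes a universal constant that may change from line to line. Let $R_1(t)$ be the number at risk, $d\Lambda_1=dF/S_1(\cdot-)$, and $M_1$ the counting-process martingale. Define
$$
Z_1(t)=\int_{[0,t]}1\{R_1(s)>0,\ S_1(s)>0\}\,\frac{\hat S_1(s-)}{S_1(s)R_1(s)}\,dM_1(s),
$$
with $Z_1(t)=0$ for $t<0$. We use three published facts.

- **(K1)** Almost surely, $\hat S_1=S_1(1-Z_1)$ on $[0,\xi]$. Also $d\langle M_1\rangle=R_1(1-\Delta\Lambda_1)\,d\Lambda_1$ (Gill, 1980).
- **(K2)** If $y_1(\tau)>0$, then $\sqrt{n_1}(\hat F-F)\rightsquigarrow S_1W_1$ in the supremum norm on $[0,\tau]$. If $F$ is also continuous, then $Z_1(t)=n_1^{-1}\int_{[0,t]}dM_1/y_1+o_P(n_1^{-1/2})$ uniformly on $[0,\tau]$ (van der Vaart and Wellner, 2023, Section 3.10).
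- **(K3)** $\sup_{t\le\xi}|\hat F(t)-F(t)|\to0$ in probability (Wang, 1987).

Our main device is the pair of unobservable distribution functions
$$
\tilde F_\tau=F+S_1Z_1(\cdot\wedge\tau),\qquad \tilde G_\tau=G+S_2Z_2(\cdot\wedge\tau).
$$
By (K1), $\tilde F_\tau$ equals $\hat F$ up to $\tau\wedge\xi$ and follows the true hazard afterwards. For $\tau<0$ it equals $F$.

We also use two elementary observations. First, if $(F',G')$ and $(F'',G'')$ agree on $[0,t]$, the last expression in (1) gives
$$
\|L(F',G')-L(F'',G'')\|\le\{1-F'(t)\}\{1-G'(t)\}. \tag{S1}
$$

The second is a *sign principle*. Suppose $\zeta_N\to\zeta$ in law, where $\zeta$ is integrable and $E\zeta\le0$. Suppose also that $B_N\ge0$ and that $\zeta_N-B_N$ converges to a law with mean zero. Then $E\zeta=0$ and $B_N\to0$ in probability. Indeed, the pairs $(\zeta_N,B_N)$ are tight, and every subsequential limit $(\zeta,B)$ satisfies $0\le EB=E\zeta\le0$.

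**Lemma S1.** *For deterministic $f$,*
$$
E\int f^2\,d\langle Z_1\rangle\le\frac2{n_1}\int f^2d\mu_1. \tag{S2}
$$
*If $y_1(t)>0$, then*
$$
\mu_1[0,t)\le\frac1{y_1(t)},\qquad
\big\|S_1(t)\{1-Z_1(t)\}\big\|_{L^2}\le S_1(t)+\frac{S_1(t-)}{n_1y_1(t)}. \tag{S3}
$$

*Proof.* We first show, for $y_1(t)>0$, that
$$
E\,\frac{\hat S_1(t-)^2\,1\{R_1(t)>0\}}{R_1(t)+1}\le\frac{S_1(t-)^2}{(n_1+1)y_1(t)}. \tag{S4}
$$
Suppose that $T$ and $C$ take finitely many values below $t$. At each such value, process the failures and then the censorings, and follow the quantity $\hat S_1^2\,1\{R>0\}/(R+1)$.

In a failure step, $R>0$ becomes $R'\sim\mathrm{Bin}(R,q)$ and $\hat S_1$ is multiplied by $R'/R$. Since $R'/(R'+1)\le R/(R+1)$,
$$
E\,\frac{(R'/R)^2}{R'+1}\le\frac q{R+1}.
$$
In a censoring step, $R'\sim\mathrm{Bin}(R,q')$ and $E(R'+1)^{-1}\le\{q'(R+1)\}^{-1}$. The factors $q$ multiply to $S_1(t-)$ and the factors $q'$ to $1-K(t-)$. This gives (S4).

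For general laws and $t>0$, round all variables down to multiples of $t2^{-l}$. This preserves $R_1(t)$ and the right side of (S4). For large $l$ it also preserves all ties and strict inequalities in the sample, and hence $\hat S_1(t-)$. Bounded convergence proves (S4).

Now (S2) follows from (K1), (S4) and $1/R\le2/(R+1)$. For (S3), the identity $d(1/S_1)=dF/\{S_1S_1(\cdot-)\}$ gives $\mu_1[0,t)\le1/y_1(t)$ and $S_1(t)\mu_1[0,t]\le S_1(t-)/y_1(t)$. By (S2), the square of the norm in (S3) is thus at most $S_1(t)^2+2S_1(t)S_1(t-)/\{n_1y_1(t)\}$. ∎

For $\varepsilon\in(0,1]$, call $(t_1,t_2)$ *$\varepsilon$-admissible* if $n_iy_i(t_i)\ge\varepsilon$ for $i=1,2$, and either $t_1=t_2$ or $F,G$ are continuous.

**Lemma S2.** *Let $(t_1,t_2)$ be $\varepsilon$-admissible and let $\tau\le t_1\wedge t_2$, possibly negative. Put $v_1=n_1^{-1}\int_{(\tau,t_1]}a^2d\mu_1$ and $v_2=n_2^{-1}\int_{(\tau,t_2]}b^2d\mu_2$. Then*
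$$
E\|L(\tilde F_{t_1},\tilde G_{t_2})-L(\tilde F_\tau,\tilde G_\tau)\|^2\le c\,(v_1+v_2)/\varepsilon.
$$

*Proof.* Let $A$ range over the initial segments of the lexicographic order. By (1), $L(F,G)(p)$ equals both $\int_{A_p}F\,dG$ and $\max_A\int_A(p-G)\,dF$. Changing one argument at a time bounds the norm in the lemma by
$$
\sup_A\Big|\int_A(\tilde F_{t_1}-\tilde F_\tau)\,d\tilde G_{t_2}\Big|+\sup_A\Big|\int_A(\tilde G_{t_2}-\tilde G_\tau)\,d\tilde F_\tau\Big|. \tag{S5}
$$

*Step 1: a maximal inequality.* This step follows the summation-by-parts argument of Gill (1983). Define $\tilde a_A$ by (2), with $A$ in place of $A_p$ and $\tilde G_{t_2}(dt)$ in place of $G(dt)$. Write $\tilde a$ when $A$ is the whole space. By Fubini's theorem, the first integral in (S5) is $\int_{(\tau,t_1]}\tilde a_A\,dZ_1$.

Let $u$ be the supremum of the time coordinates in $A$. On $[0,u)$ the difference $\tilde a-\tilde a_A$ is a nonnegative constant, and $\tilde a$ is nonincreasing. Hence $\tilde a_A/\tilde a$, with $0/0=0$, is nonincreasing there and takes values in $[0,1]$. It is therefore an average of indicators of initial intervals. Moreover, $0\le\tilde a_A(u)\le\tilde a(u)$, and $\tilde a_A=0$ after $u$. Treating the jump at $u$ separately gives
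$$
\Big|\int_{(\tau,t_1]}\tilde a_A\,dZ_1\Big|\le3\sup_{t\le t_1}\Big|\int_{(\tau,t]}\tilde a\,dZ_1\Big|. \tag{S6}
$$
Condition on the second sample and apply Doob's inequality and (S2). The first supremum in (S5) then has second moment at most $72\,n_1^{-1}\int_{(\tau,t_1]}E\tilde a^2\,d\mu_1$.

*Step 2: the random coefficient.* We have $\tilde a(s)=\int f_s\,d\tilde G_{t_2}$, where
$$
f_s(t)=\tfrac12S_1(t)1\{t\ge s\}+\tfrac12S_1(t-)1\{t>s\}.
$$
Since $d(S_2Z_2)=S_2\,dZ_2-Z_2(\cdot-)\,dG$,
$$
\tilde a(s)=a(s)+\int_{[0,t_2]}k(s,t)\,dZ_2(t),\qquad k(s,t)=S_2(t)f_s(t)-\int_{(t,\infty)}f_s\,dG.
$$
Integration by parts gives $\int_{(t,\infty)}(S_1^\pm dG+S_2^\pm dF)=S_1S_2(t)$. It follows that
$$
k(s,t)=-a(s)\ \ (t<s),\qquad k(s,t)=b(t)\ \ (t>s),\qquad |k(s,s)|\le\tfrac12S_1S_2(s),
$$
and also that $a+b\ge S_1S_2$. By (S2),
$$
\frac1{n_1}\int_{(\tau,t_1]}E\tilde a^2\,d\mu_1\le v_1+2\int_{(\tau,t_1]}\int_{[0,t_2]}k(s,t)^2\,\frac{\mu_2(dt)}{n_2}\frac{\mu_1(ds)}{n_1}.
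$$
By (S3) and admissibility, the regions $t<s$ and $t>s$ contribute at most $v_1/\varepsilon$ and $v_2/\varepsilon$ to the double integral.

The diagonal contributes only at common atoms, in which case $t_1=t_2$. At such an atom, suppose $a\ge S_1S_2/2$. Since $a\ge S_1\Delta G/2$ as well,
$$
k(s,s)^2\,\frac{\mu_2\{s\}}{n_2}\le\frac1\varepsilon\cdot\frac{S_1S_2}2\cdot\frac{S_1\Delta G}2\le\frac{a^2}\varepsilon.
$$
Otherwise $b\ge S_1S_2/2$ and the symmetric bound holds. The diagonal thus contributes at most $(v_1+v_2)/\varepsilon$.

The second supremum in (S5) is handled by exchanging the groups. Its inner integral runs over $[0,\tau]\subset[0,t_1]$, so the same bounds apply. ∎

**Lemma S3.** *Put $\hat\pi=\hat S_1\hat S_2(\hat\tau)$ and $\hat d=\hat S_2(\eta)$.*

*(a) $E\hat\pi\le E\,\hat S_1\hat S_2(\hat\tau\wedge t^*)\le c\beta_N$. Under (T), $\sqrt N\beta_N\to0$.*

*(b) If $F,G$ are continuous, then $\sqrt N\hat\pi\to0$ in probability if and only if (T) holds, and $\sqrt N\hat d\to0$ in probability if and only if (T′) holds.*

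*Proof.* (a) Let $n=n_1\wedge n_2$, $s_0=\infty$, and $s_l=\max\{t:\nu(t)\ge l\}$ for $1\le l\le n$. Let $\Pi_l=\prod_iS_i(s_l)\{1-Z_i(s_l)\}$. Considering the least $l$ with $s_l\le\hat\tau$ gives
$$
\hat S_1\hat S_2(\hat\tau\wedge t^*)\le\sum_{l=1}^n\Pi_l\,1\{\hat\tau<s_{l-1}\}+1\{\hat\tau<s_n\}.
$$
By independence, (S3) and $\nu(s_l+)\le l$,
$$
\|\Pi_l\|_{L^2}\le\pi(s_l+)+3\pi(s_l)/\nu(s_l)\le(l+7)\beta_N.
$$
Also $P(\hat\tau<s_l)\le2e^{-l}$ and $\beta_N\ge1/(n+1)$. The Cauchy–Schwarz inequality now proves the first claim.

For the second claim, take $\varepsilon,\delta$ as in (T), and $\lambda_0>0$ with $\nu\ge\lambda_0Ny$ for large $N$. Splitting the supremum at $y=\delta$ gives
$$
\sqrt N\beta_N\le\varepsilon/\sqrt{\lambda_0}+1/(\lambda_0\delta\sqrt N).
$$

(b) Sufficiency of (T) follows from (a). Conversely, suppose $\sqrt N\hat\pi\to0$ in probability. By (K3), $\pi(\tau_0)=0$. Choose $s_j$ with $\pi(s_j)=2^{-j}$ and put $u_j=y(s_j+)$. Then $u_j>0$ and $u_j\to0$. Condition (T) follows if $4^ju_j\to\infty$, so suppose instead that $4^ju_j\le\Theta<\infty$ infinitely often.

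There are then infinitely many $j$ with
$$
4^{j+1}u_{j+1}\le\Theta\qquad\text{and}\qquad u_{j+1}\le u_j/3. \tag{S7}
$$
Otherwise, for all $j\ge j_0$, the first inequality would imply $4^ju_j\le\frac34\,4^{j+1}u_{j+1}\le\Theta$. Descending from arbitrarily large indices would give $u_{j_0}=0$.

Fix $j$ satisfying (S7), and write $s'=s_{j+1}$ and $u=u_{j+1}$. By symmetry, assume $y_1(s'+)=u$. Let $\bar K=1-K$. Since $S_1(s')\ge S_1(s_j)/2$, (S7) yields $\bar K(s_j)\ge\frac32\bar K(s')$. Let $s$ be the first point of $[s_j,s']$ with $\bar K(s)\le\frac32\bar K(s')$. Then
$$
\bar K(s-)\ge\tfrac32\bar K(s'),\qquad y_1(s+)\le3u.
$$
A subject of group 1 at risk at $s$ is censored in $[s,s']$ with probability at least $\frac12\cdot\frac13$. It is censored exactly at $s$ with probability at least $1-3u/y_1(s)$. Its probability $q$ of not being censored in $[s,s']$ therefore satisfies
$$
q\le\min\{5/6,\ 3u/y_1(s)\},\qquad\text{and so}\qquad 1-q\ge e^{-3q}.
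$$

Take $N=\lceil M/u\rceil$ with $M$ a large constant. By Chebyshev's inequality, (S2) and (S3), the event
$$
1\le R_1(s)\le2n_1y_1(s),\qquad \hat S_1(s-)\ge S_1(s)/2,\qquad \hat S_2(s')\ge S_2(s')/2
$$
has probability at least $1/2$ for large $j$. It depends only on the second sample and on the first sample before time $s$. Given this event, all $R_1(s)$ subjects are censored in $[s,s']$ with probability at least $e^{-18n_1u}\ge e^{-18(M+1)}$. When this happens, $\hat\pi\ge\pi(s')/4$, and (S7) gives $\sqrt N\hat\pi\ge\frac14\sqrt{M/\Theta}$. This contradicts $\sqrt N\hat\pi\to0$.

The assertion on $\hat d$ follows from the same proofs of (a) and (b) with a single group. Replace $\pi,y,\nu,\hat\tau$ by $S_2(\cdot-),y_2,n_2y_2,\eta$ and delete the factor belonging to the other group. ∎

**Lemma S4.** *Let $F_N=F+h_{1N}/\sqrt N$ and $G_N=G+h_{2N}/\sqrt N$ be distribution functions, with $h_{iN}\to h_i$ uniformly. Suppose $h_2$ has a constant value $\chi_p$ on each set $\{z:G(z)=p\}$, with $\chi_0=\chi_1=0$. Put*
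$$
\Phi(A)=\int_Ah_1\,dG-\int_Ah_2\,dF,\qquad \ell_N=\sqrt N\{L(F_N,G_N)-L\}.
$$
*Then $\ell_N(p)\to\Phi(A_p)+w_p(\chi_p)_-$ for every $p$. The convergence is uniform on every closed set on which $w_p=0$. Moreover, $\|\ell_N\|\to\sup_p|\Phi(A_p)|$.*

*Proof.* Let $f_{Np}(t)=\int_0^1\{p-G_N(t,v)\}_+dv$, and define $f_p$ in the same way from $G$. Then
$$
\ell_N(p)=\int f_{Np}\,dh_{1N}+\sqrt N\int\{(p-G_N)_+-(p-G)_+\}\,dF.
$$
Both $f_{Np}$ and $f_p$ are nonincreasing with values in $[0,1]$. With $\delta_N=\|G_N-G\|$, we therefore have, for every fixed $M$,
$$
\Big|\int(f_{Np}-f_p)\,dh_{1N}\Big|\le2\|h_{1N}-h_{1M}\|+2\sqrt M\,\delta_N.
$$
By (1), $\int f_p\,dh_{1N}=\int_{A_p}h_{1N}\,dG$. So the first term of $\ell_N(p)$ tends to $\int_{A_p}h_1\,dG$ uniformly in $p$. Dominated convergence in the second term gives the pointwise limit.

Next consider the initial segments $A_{Nsp}=\{(1-s)G+sG_N<p\}$ for $0\le s\le1$. The second term of $\ell_N(p)$ equals $-\int_0^1\int_{A_{Nsp}}h_{2N}\,dF\,ds$. The set $A_{Nsp}$ differs from $A_p$ only within $\{|G-p|\le\delta_N\}$. Hence, uniformly in $p$,
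$$
\ell_N(p)=\int_0^1\Phi(A_{Nsp})\,ds+o(1). \tag{S8}
$$
Let $\rho$ be the image of $|h_1|\,dG+|h_2|\,dF$ under $z\mapsto G(z)$. Then $|\Phi(A_{Nsp})-\Phi(A_p)|\le\rho[p-\delta_N,p+\delta_N]$. This tends to zero uniformly on compact sets containing no atom of $\rho$. Since $\rho\{p\}=w_p|\chi_p|$, the second claim follows.

Finally, an initial segment $A$ of $G$-measure $p$ lies between $\{G<p\}$ and $\{G\le p\}$. As $h_2$ is constant on their difference, $\Phi(A)$ lies between the values of $\Phi$ at these two sets. Both values are limits of $\Phi(A_{p'})$ along levels with $w_{p'}=0$, because only countably many $w_p$ are positive. Thus
$$
\sup_A|\Phi(A)|=\sup_{p:\,w_p=0}|\Phi(A_p)|.
$$
Now (S8) gives the upper bound in the last claim, and pointwise convergence gives the lower bound. ∎

**Lemma S5.** *Assume (V), and assume $\pi=0$ on $\{y=0\}$. Then the convergence assertions in Theorem 2(a)–(c) hold with $L(\tilde F_{t^*},\tilde G_{t^*})$ in place of $\check L$. If $F,G$ are continuous, they also hold for $L(\tilde F_\infty,\tilde G_\infty)$. If $w_p>0$, the limit in (a) has positive mean.*

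*Proof.* Choose $\tau_l$ with $[0,\tau_l]\uparrow\{y>0\}$. By (K2), for fixed $l$,
$$
\sqrt N(\tilde F_{\tau_l}-F,\ \tilde G_{\tau_l}-G)\rightsquigarrow
\Big(\frac{S_1W_1(\cdot\wedge\tau_l)}{\sqrt\lambda},\ \frac{S_2W_2(\cdot\wedge\tau_l)}{\sqrt{1-\lambda}}\Big)
$$
in the supremum norm on $[0,\infty)$. The limiting paths satisfy the hypothesis of Lemma S4. The extended continuous mapping theorem therefore gives the three convergences for $L(\tilde F_{\tau_l},\tilde G_{\tau_l})$. By Fubini's theorem, the limits are those built from (3) with $W_i$ stopped at $\tau_l$. Call the resulting Gaussian process $\mathbb L_l$.

Inequality (S6) also holds with $W_1,a_p,a$ in place of $Z_1,\tilde a_A,\tilde a$, and likewise for group 2. It holds almost surely for all rational $p$, and $\mathbb L_l$ is left-continuous in $p$. By Doob's inequality and (V), $E\|\mathbb L_l-\mathbb L_{l'}\|^2\to0$ as $l,l'\to\infty$. The limit is our version of $\mathbb L$.

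If $w_p>0$, then $\pi(G^{-1}(p))>0$, so $G^{-1}(p)\le\tau_l$ for large $l$. The gap term is then exactly $w_p(\gamma_p)_-$. Since $0<\operatorname{Var}\gamma_p<\infty$, its mean is positive.

Because $a,b\le\pi$, both functions vanish on $\{y=0\}$. For fixed $l$ we have $t^*\ge\tau_l$ eventually. Lemma S2 and (V) now give
$$
\lim_{l\to\infty}\limsup_{N\to\infty}N\,E\|L(\tilde F_{t^*},\tilde G_{t^*})-L(\tilde F_{\tau_l},\tilde G_{\tau_l})\|^2=0.
$$
The converging-together theorem proves the first claim.

For continuous $F,G$, the same argument applies to the $\varepsilon$-admissible pair $t_i=\max\{t:n_iy_i(t)\ge\varepsilon\}$. We have $(\tilde F_{t_1},\tilde G_{t_2})=(\tilde F_\infty,\tilde G_\infty)$ unless $\xi>t_1$ or $\eta>t_2$. This exceptional event has probability at most $2\varepsilon$. Let $\varepsilon\downarrow0$. ∎

**Lemma S6.** *Let $F,G$ be continuous with $\pi(\tau_0)=0$. If $\sqrt N(\hat\theta-\theta)\xrightarrow{d}\mathcal N(0,\sigma^2)$, then (V) holds.*

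*Proof.* Fix $t<\tau_0$. Let $\vartheta=P(T<U\mid T>t,\ U>t)$, and let $\hat\vartheta$ be the estimator $\hat\theta$ computed from the observations exceeding $t$. Set $\hat\vartheta=0$ if $\hat\tau\le t$. On $\{\hat\tau>t\}$, the product form of the Kaplan–Meier estimator gives
$$
\hat\theta=\theta(\tilde F_t,\tilde G_t)+\hat S_1\hat S_2(t)\,(\hat\vartheta-\vartheta).
$$
In particular, $\hat\vartheta\to\vartheta$ in probability. Apply (K2) and the delta method for the Wilcoxon functional (van der Vaart and Wellner, 2023, Lemma 3.10.18). This yields
$$
\hat\theta-\theta=\frac1{n_1}\int_{[0,t]}\frac a{y_1}\,dM_1-\frac1{n_2}\int_{[0,t]}\frac b{y_2}\,dM_2+\pi(t)(\hat\vartheta-\vartheta)+o_P(N^{-1/2}).
$$
The groups enter this expansion in the same way, so it suffices to bound $V(t)=\int_0^ta^2d\mu_1$.

The first term is the average of the bounded variables
$$
\phi_i=\Delta_i1\{X_i\le t\}\frac{a(X_i)}{y_1(X_i)}-\int_0^{X_i\wedge t}a\,d\mu_1,
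$$
which have mean zero and variance $V(t)$. Condition on the second sample, on which $X_i$ exceed $t$, and on those observations. This fixes the second and third terms. The remaining observations are independent, with their law conditioned on $X\le t$.

Put $q=y_1(t+)$ and $s(t)=(1-q)\operatorname{Var}(\phi\mid X\le t)$. By the central limit theorem for the remaining observations, the limiting characteristic function satisfies $e^{-x^2\sigma^2/2}\le e^{-x^2s(t)/(2\lambda)}$. Hence $s(t)\le\sigma^2$ for all $t<\tau_0$.

If $y_1$ is bounded away from zero on $[0,\tau_0)$, then $V$ is bounded, because $a^2d\mu_1\le dF/y_1$. So assume $q\to0$ as $t\uparrow\tau_0$. On $\{X>t\}$ we have $\phi=-\int_0^ta\,d\mu_1$. The variance decomposition and the Cauchy–Schwarz inequality give
$$
V(t)=s(t)+\frac q{1-q}\Big(\int_0^ta\,d\mu_1\Big)^2\le\sigma^2+\frac{q\,\mu_1[0,t]}{1-q}\,V(t).
$$
Suppose $V(t)\to\infty$. Then $\liminf q\,\mu_1[0,t]\ge1$, so $1/y_1(t)\le\frac43\mu_1[0,t]$ for $t$ near $\tau_0$. Since $d\mu_1=d\Lambda_1/y_1$, it follows that $d\log\mu_1[0,t]\le\frac43d\Lambda_1(t)$. Hence $1/y_1=O(S_1^{-4/3})$. As $a\le S_1$, the measure $a^2d\mu_1$ is then at most a constant times $S_1^{2/3}d\Lambda_1$ near $\tau_0$. This is integrable, a contradiction. ∎

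### S1.1 Proof of Theorem 1

Write $\tilde F=\tilde F_\infty$ and $\tilde G=\tilde G_\infty$, and let $\tilde L,\tilde\theta,\tilde O_p$ be their effects. These are consistent by (K3), since (1) gives $\|\tilde L-L\|\le\|\tilde F-F\|+\|\tilde G-G\|$.

Fix $t<\tau_0$ with $G(t)>1/2$, and put $\hat p=\hat G(\hat m)$. With probability tending to one, $\hat m<t<\hat\tau$ and $\hat G(t)>\hat p$. We work on this event. Almost surely no two event times coincide, so $0\le\hat p-1/2\le1/R_2(t)=O_P(N^{-1})$. As $\tilde L$ is 1-Lipschitz, $\tilde O_{\hat p}=\tilde O_{1/2}+O_P(N^{-1})$.

*An exact decomposition.* Define
$$
B_1=\int(\tilde F-\hat F)\,d\hat G+\int_{(\eta,\infty)}(\tilde F-\hat\theta_>)\,d\tilde G,\qquad
B_2=\tfrac12\hat S_1(\xi)\hat S_2(\xi)+\hat d\,\{\hat F(\xi)-\hat\theta_>\}.
$$
Both are nonnegative, because $\tilde F\ge\hat F$ and $\hat\theta_>\le\hat F(\eta)\le\hat F(\xi)$. The measure $\tilde G$ agrees with $\hat G$ on $[0,\eta]$ and has mass $\hat d$ beyond $\eta$. The definitions therefore give
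$$
\tilde L(\hat p)=\hat p\,\hat\theta_\le,\qquad \tilde\theta-\tilde L(\hat p)=(1-\hat p)\hat\theta_>+B_1,
$$
$$
\tilde\theta=\int\hat F\,d\hat G+\hat d\,\hat\theta_>+B_1,\qquad
\hat\theta=\int\hat F\,d\hat G+\hat d\,\hat\theta_>+B_2.
$$
Consequently,
$$
\hat O=\tilde O_{\hat p}-\frac{B_1}{1-\hat p},\qquad \hat\theta=\tilde\theta+B_2-B_1. \tag{S9}
$$

Distinguishing the cases $\xi\le\eta$ and $\xi>\eta$ shows that
$$
B_1+B_2\le2\hat\pi+3\hat d,\qquad \hat\pi\le2B_2+\hat d,\qquad \hat d\,(1-\hat\theta_>)\le2B_2.
$$
Furthermore, $1-\hat\theta_>\ge\hat S_1(t)\{\hat G(t)-\hat p\}$, and the right side converges to a positive constant. Hence, for any positive sequence $\delta_N$,
$$
B_1+B_2=o_P(\delta_N)\iff\hat\pi+\hat d=o_P(\delta_N). \tag{S10}
$$

*Sufficiency.* By (T), (T′), Lemma S3 and (S10), both $B_1$ and $B_2$ are $o_P(N^{-1/2})$. Condition (T) also gives $\pi=0$ on $\{y=0\}$. By (S9), Lemma S5 and (M), the limit of $\sqrt N(\hat\psi_N-\psi)$ is $(\mathbb L(1),\,2\mathbb L(1)-4\mathbb L(1/2))^\top$. Its covariance matrix is $\Sigma$.

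*Necessity.* Suppose a centered normal limit exists. Then $\hat\psi_N$ is consistent, so (S9) gives $B_1+B_2=o_P(1)$. By (S10) and (K3), $\pi(\tau_0)=0$. Lemma S6 now gives (V), and Lemma S5 gives
$$
\sqrt N(\tilde O_{\hat p}-O)\xrightarrow{d}2\mathbb L(1)-4\mathbb L(1/2)-4w_{1/2}(\gamma_{1/2})_-.
$$
This limit has nonpositive mean, and its mean is zero only under (M). The sign principle, applied to the first identity in (S9), yields (M) and $B_1=o_P(N^{-1/2})$. Applied to the negative of the second identity, it then yields $B_2=o_P(N^{-1/2})$. Conditions (T) and (T′) follow from (S10) and Lemma S3(b). ∎

### S1.2 Proof of Theorem 2

Every completion agrees with $(\tilde F_{t^*},\tilde G_{t^*})$ on $[0,\hat\tau\wedge t^*]$. By (S1) and Lemma S3(a), with no assumption on the distributions,
$$
E\|\check L-L(\tilde F_{t^*},\tilde G_{t^*})\|\le c\beta_N. \tag{S11}
$$
Under (T), this is $o(N^{-1/2})$, and $\pi=0$ on $\{y=0\}$. Lemma S5 therefore gives all the convergences. The "only if" statements in (a) and (b) hold because the limit at $p$ has positive mean when $w_p>0$.

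For the converse, put the masses $\hat S_1(\hat\tau)$ and $\hat S_2(\hat\tau)$ at $\hat\tau+1$ and $\hat\tau+2$, in either order. The two resulting values of $\check\theta$ differ by exactly $\hat\pi$. The sign principle gives $\sqrt N\hat\pi\to0$ in probability, so (T) holds by Lemma S3(b). Since $\hat\theta$ itself arises from a completion, Lemma S6 gives (V). ∎

### S1.3 Proof of Theorem 3

(a) Combine (S11) with Lemma S2 for $t_1=t_2=t^*$, $\varepsilon=1$ and $\tau<0$.

(b) We use Le Cam's two-point argument. If the laws of the data under $P$ and $P'$ have total variation distance at most $1/2$, then the larger of the two risks is at least $|\theta(F,G)-\theta(F',G')|/4$. Let $v_1,v_2$ be the two summands under the square root in $r_N$. We construct such a $P'$ whose effect differs from $\theta$ by at least a universal multiple of $\max(\beta_N,\sqrt{v_1},\sqrt{v_2})$.

*Case 1: the maximum is $\beta_N$.* Choose $t$ with $\pi(t)/\{1+\nu(t)\}\ge\beta_N/2$. By symmetry, assume $\nu(t)=n_1y_1(t)$. Put $\varepsilon=1/\{2+2\nu(t)\}$.

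For $x\ge t$, let $F_x$ be the law obtained by replacing an event time $T\ge t$ by $x$ with probability $\varepsilon$. An observation changes only if $X\ge t$ and the replacement occurs. The total variation distance between the samples is thus at most $n_1y_1(t)\varepsilon\le1/2$. Moreover,
$$
\lim_{x\to\infty}\{\theta(F_t,G)-\theta(F_x,G)\}=\varepsilon S_1(t-)S_2^\pm(t)\ge\varepsilon\pi(t)/2.
$$
So either $F_t$, or $F_x$ with $x$ large, changes $\theta$ by at least $\varepsilon\pi(t)/5\ge\beta_N/20$.

*Case 2: the maximum is $\sqrt{v_1}$.* The case of $\sqrt{v_2}$ is symmetric. Put
$$
\delta=\frac1{3n_1\sqrt{v_1}},\qquad h(t)=\delta\int_{[0,t\wedge t^*]}a\,d\mu_1,\qquad F'=F+S_1h.
$$
By the Cauchy–Schwarz inequality and (S3), $h(t^*-)\le1/3$. Since $a(t)\le S_1(t)S_2(t-)$,
$$
\Delta h(t^*)\le\frac{\pi(t^*)}{3\sqrt{v_1}\,\nu(t^*)}\le\frac{2\beta_N}{3\sqrt{v_1}}\le\frac23.
$$
Thus $h$ is nondecreasing with values in $[0,1]$, and $1-F'=S_1(1-h)$ is a survival function. Fubini's theorem gives
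$$
\theta(F',G)-\theta(F,G)=\int a\,dh=\sqrt{v_1}/3.
$$

The likelihood ratio of one observation is $1-h(t-)+\delta1\{t\le t^*\}a(t)/y_1(t)$ for an event at $t$, and $1-h(t)$ for a censoring at $t$. In both cases it equals
$$
1+\delta\int_{[0,t^*]}\frac{a}{(1-\Delta\Lambda_1)\,y_1}\,dM,
$$
where $M$ is the martingale of that subject and $0/0=0$. Its variance is $\delta^2n_1v_1=1/(9n_1)$. The $\chi^2$-divergence between the two sample laws is therefore at most $e^{1/9}-1$, so their total variation distance is below $1/2$. ∎
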